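\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}

\title{Strategyproof Multi-Apartment Rent Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roommates who compare several apartments make a public decision, where to live, together with a private one, who gets which room. We study deterministic strategyproof mechanisms for this problem, with quasi-linear utilities and unbounded values. Call a mechanism \emph{decisive} if every player can obtain every room at some price. A single apartment admits many decisive strategyproof mechanisms. Our main result is that one alternative, whether a second apartment or the option of not renting, leaves only the weighted VCG mechanisms. If three apartments can be chosen, decisiveness is unnecessary, and the apartments may be replaced by arbitrary finite allocation problems with convex, shift-invariant valuation classes. Neither result assumes non-bossiness or independence of irrelevant alternatives. We then turn to fairness. A strategyproof mechanism with bounded envy in the chosen apartment must fix the apartment in advance, even with unlimited subsidies. By contrast, the negotiated envy-freeness of Procaccia, Schiffer and Zhang is compatible with strategyproofness if all players may be charged or paid a common additional amount.
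\end{abstract}

\section{Introduction}

In rent division, a group of roommates must assign the rooms of an apartment and share its rent. Utilities are usually taken to be quasi-linear, and the usual goal is envy-freeness \citep{GMPZ17}. \citet{PSZ24} pointed out that the group typically chooses the apartment as well. For this multi-apartment problem they proposed \emph{negotiated envy-freeness}, and proved that it can always be achieved. They take the reported values at face value, and the first two limitations they list are the lack of strategyproofness and the reliance on quasi-linearity.

In a single apartment, both limitations disappear once the payments need not add up to exactly the rent. Charging the lowest non-negative envy-free prices is strategyproof \citep{Leo83}, even if utilities are not quasi-linear \citep{DG85,SY03}. We ask what remains possible when the apartment must also be chosen.

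The classical tool for such questions is the theorem of \citet{Rob79}. If players can have arbitrary values for at least three attainable outcomes, then every strategyproof mechanism maximizes a weighted sum of values plus a constant for each outcome. The theorem does not apply to three or more roommates, because a player is indifferent among all outcomes that give her the same room. Its conclusion fails for each half of our problem.

\begin{example}\label{ex:main}
Let $\varphi(q)=2q+\sin q$.

(a) \emph{Rooms only.} There is one apartment. Each room has a nominal price $q\ge0$, which costs player $1$ the amount $\varphi(q)$ and any other player the amount $q$. Use the lowest nominal prices at which every player can be given a favorite room. This is strategyproof, since it is the rule of \citet{DG85} and \citet{SY03} applied to preferences over nominal prices.

(b) \emph{Apartments only.} There are two apartments whose rooms are assigned in advance, and player $i$ prefers the first by $d_i\in\R$. Choose the first if $\varphi(d_1)+d_2+\dots+d_n\ge0$, and in that case charge each player the smallest report that would have led to this choice. This is also strategyproof.
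\end{example}

In both mechanisms each player can obtain any of her options by paying enough. Neither maximizes a weighted sum of values, and $\varphi$ can be replaced by many other functions. One might expect the two constructions to combine. We show that they cannot.

\subsection{Our Contributions}

Throughout, mechanisms are deterministic and values are unbounded. Utilities are quasi-linear unless we say otherwise.

Our main result characterizes the strategyproof mechanisms that are \emph{decisive}, meaning that each player can obtain each room at some price. With at least two apartments, they are all weighted VCG mechanisms with positive weights (Theorem~\ref{thm:two}). The same holds for classical rent division once the group has the option of not renting. If a mechanism can choose at least three apartments, strategyproofness alone makes it a weighted VCG mechanism, possibly with some zero weights (Theorem~\ref{thm:three}). This second statement extends to any three or more finite allocation problems whose valuation classes are convex and closed under adding constants (Theorem~\ref{thm:general}).

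The characterization has two consequences. A strategyproof mechanism that can choose three apartments, and collects the rent up to a bounded error, must give some fixed roommate weight zero (Theorem~\ref{thm:budget}). And with two or more apartments, no decisive strategyproof mechanism exists if the marginal cost of money may depend on the apartment (Theorem~\ref{thm:income}).

Finally, we compare fairness notions when the budget need not balance. Envy-freeness within the chosen apartment, even up to a constant, forces a strategyproof mechanism to fix the apartment in advance (Theorem~\ref{thm:envy}). Negotiated envy-freeness is achieved, up to a transfer common to all players, by a strategyproof polynomial-time mechanism (Theorem~\ref{thm:nef}). Its strong variant cannot be achieved in this way with three or more players (Theorem~\ref{thm:strong}). Incentives thus give a new reason to adopt negotiated envy-freeness.

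\subsection{Related Work}

Our model and fairness notions come from \citet{PSZ24}. For a single apartment, randomized truthful mechanisms are studied by \citet{DL11}.

Extending Roberts' theorem to private goods is a long-standing problem. The difficulty is that a player may change the allocation of the others without changing her own. \citet{LMN03} handle this in combinatorial auctions by assuming independence of irrelevant alternatives together with a form of decisiveness. \citet{NS15} assume non-bossiness and a rich allocation space, and \citet{DS08} consider two players. We exclude no such behavior and allow any number of players. Other extensions assume neutrality \citep{MS12}, or that any pair of outcomes can be raised relative to the rest \citep{CMT13}. \citet{MM15} describe the mechanisms for two outcomes, which include Example~\ref{ex:main}(b). Our proof constructs a potential in the spirit of \citet{JMM08}.

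For purely public decisions, \citet{GL79} show that strategyproofness, efficiency and budget balance are incompatible, and \citet{NS19} show that neutral budget-balanced mechanisms ignore some player. Theorem~\ref{thm:budget} follows their line of argument once our characterization is available. \citet{MMP18} prove dictatorship theorems for non-quasi-linear utilities and at least three public outcomes. Theorem~\ref{thm:income} borrows their two-slope utilities, but needs only two apartments.

\section{Model}

There are $n\ge2$ players and $m$ apartments. Apartment $j$ has rooms $r_{j1},\dots,r_{jn}$ and rent $R_j$. Player $i$ has a value $V_i(r)\in\R$ for each room $r$. An \emph{outcome} $x$ consists of an apartment and a bijection from the players to its rooms. We write $x(i)$ for the room of player $i$, and $V_i(x)=V_i(x(i))$. When we allow the option of \emph{not renting}, it is one further outcome, treated as a room that all players receive together.

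A \emph{mechanism} maps each profile $V=(V_1,\dots,V_n)$ to an outcome $f(V)$ and payments $p_i(V)\in\R$. The payments need not sum to the rent. Let $U_i(V)=V_i(f(V))-p_i(V)$. The mechanism is \emph{strategyproof} if, for all $i$, $V$ and $V_i'$,
\[
U_i(V)\ge V_i(f(V_i',V_{-i}))-p_i(V_i',V_{-i}).
\]
It is \emph{decisive} if, for every $i$, $V_{-i}$ and room $r$, some report of player $i$ gives her $r$. For instance, any mechanism that maximizes welfare up to a bounded additive error is decisive. A mechanism \emph{can choose} an apartment if it does so at some profile.

Negative values are only a convenience. A mechanism defined on non-negative valuations extends to all valuations by adding a constant to each report that has a negative entry. This preserves strategyproofness, decisiveness, the range, and any bound on envy or on the budget.

\section{Strategyproof Mechanisms}

\subsection{Characterization}

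Given weights $w\in\R^n_{\ge0}\setminus\{0\}$ and constants $\kappa(x)\in\R\cup\{-\infty\}$, not all infinite, the \emph{score} of outcome $x$ is $\kappa(x)+\sum_iw_iV_i(x)$. Let $W(V)$ be the maximum score.

\begin{definition}\label{def:vcg}
A mechanism is a \textbf{weighted VCG mechanism} if there are $w$, $\kappa$ and functions $h_i$ such that, for every $V$ and every $i$ with $w_i>0$,
\begin{enumerate}
\item some outcome of maximum score gives $i$ the same room as $f(V)$, and
\item $U_i(V)=W(V)/w_i-h_i(V_{-i})$.
\end{enumerate}
\end{definition}

In particular, the chosen apartment always contains an outcome of maximum score. A player of weight zero can affect the choice of apartment only when there is a tie.

\begin{thm}\label{thm:two}
Let $m\ge2$, or let $m=1$ and allow the option of not renting. A mechanism is strategyproof and decisive if and only if it is a weighted VCG mechanism in which all weights are positive and every player receives every room in some outcome with finite $\kappa$.
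\end{thm}

\begin{thm}\label{thm:three}
Every strategyproof mechanism that can choose at least three apartments is a weighted VCG mechanism.
\end{thm}

Neither threshold can be lowered. In a weighted VCG mechanism, the difference $U_i(V)-U_i(0,V_{-i})$ is piecewise linear in $V$ whenever $w_i>0$. In Example~\ref{ex:main}(a), let players $1$ and $\ell$ value one room at $a>0$ and $b>0$, with all other values zero. Their differences are $\max\{a-\varphi(b),0\}$ and $\max\{b-\varphi^{-1}(a),0\}$, so no weight can be positive. The same reasoning applies to Example~\ref{ex:main}(b).

\subsection{General Allocation Problems}

Both theorems follow from a statement that does not mention rooms.

\begin{definition}
A \textbf{multi-site problem} consists of disjoint, finite, non-empty sets of outcomes $X_1,\dots,X_m$, called \emph{sites}, and non-empty convex sets $D_{ij}\subseteq\R^{X_j}$ that are closed under adding real constants. A valuation of player $i$ is any $V_i=(V_{ij})_j\in\prod_jD_{ij}$.

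Site $1$ has a \textbf{prize} if each outcome in $X_1$ names exactly one player as the winner, and each $D_{i1}$ is closed under adding a real constant to the outcomes in which $i$ wins.
\end{definition}

An apartment is a site, and any one of its rooms is a prize. Not renting is a site with a single outcome. Mechanisms and scores are defined as before.

\begin{thm}\label{thm:general}
Consider a strategyproof mechanism for a multi-site problem. Suppose that either
\begin{enumerate}
\item[(i)] it can choose at least three sites, or
\item[(ii)] $m=2$, site $1$ has a prize, and, whatever the others report, each player has a report that makes her the winner, one that makes someone else the winner, and one that leads to site $2$.
\end{enumerate}
Then there are $w$, $\kappa$ and $h_i$ such that $U_i(V)=W(V)/w_i-h_i(V_{-i})$ for all $V$ and all $i$ with $w_i>0$. Moreover, $f(V)$ has maximum score for every $V$ in a relatively open dense subset of the domain.
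\end{thm}

\begin{proof}[Proof sketch]
The full proof is in Appendices~\ref{app:prize} and~\ref{app:general}. Fix a profile, and let each player add a constant to her values in each site. We first show that the chosen site maximizes an affine function of these constants. In case (i) this is Roberts' theorem.

In case (ii) we use the prize. Consider how player $\ell$'s price for the prize responds to player $i$'s value for not winning it, and the same response with the roles exchanged. Because exactly one player wins, the two responses are inverse functions. A player's price does not depend on her own report, so neither response depends on either report. Hence both are linear.

It remains to recover what happens inside a site. A player of positive weight can move the group to any attainable site without changing her own prices. Therefore the choice of site determines her best utility in each site, up to a common term. These utilities are described by one function of the profile, which is convex in each player's values for a site and has finitely many slopes. We prove that such a function is jointly convex in all values for that site, and that it splits across sites. Its linear pieces give the constants $\kappa$.
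\end{proof}

\subsection{Paying the Rent}

The characterization shows what it costs to balance the budget. The next two results are proved in Appendix~\ref{app:cons}.

\begin{thm}\label{thm:budget}
Let $m\ge2$, and consider a strategyproof mechanism whose total payment is always within a fixed constant of the chosen apartment's rent. Then it is not decisive. If it can choose at least three apartments, it is a weighted VCG mechanism in which some player has weight zero.
\end{thm}

Conversely, any $w$ and $\kappa$ with a zero weight can be implemented with exact rent. Break ties in a fixed order, set $h_i=0$, and let one player of weight zero pay the remainder while any others pay nothing.

\subsection{Beyond Quasi-Linear Utilities}

Suppose that player $i$'s utility for room $r$ of apartment $j$ at price $p$ is $V_i(r)-a_{ij}p$, where $a_{ij}\in\{1,2\}$ is also part of her report. In a single apartment, far more general utilities can be handled \citep{DG85}. That result has no analogue for several apartments.

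\begin{thm}\label{thm:income}
If $m\ge2$, no mechanism is strategyproof and decisive for these utilities, even with no constraint on the budget.
\end{thm}

\section{Strategyproofness and Fairness}

\subsection{Envy-Freeness in the Chosen Apartment}

A natural proposal is to choose an apartment by some rule and then charge envy-free prices within it. Say that a mechanism has \emph{bounded envy} if there is a constant $B\ge0$ such that, for all $V$, $i$ and $\ell$, with $x=f(V)$,
\[
V_i(x(\ell))-p_\ell(V)\le U_i(V)+B.
\]

\begin{thm}\label{thm:envy}
A strategyproof mechanism with bounded envy chooses the same apartment at every profile, even with no constraint on the budget.
\end{thm}

\begin{proof}[Proof sketch]
Bounded envy makes the assignment of rooms nearly efficient. This lets us move value from one player to another without changing the apartment, so the choice of apartment essentially depends on total value. Strategyproofness then requires very unequal payments for identical rooms. See Appendix~\ref{app:fair}.
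\end{proof}

\subsection{Negotiated Envy-Freeness}

We recall the definitions of \citet{PSZ24}. A \emph{solution} $(A,P,j^*)$ specifies an assignment $A_j$ in every apartment, room prices $P$ summing to $R_j$ in every apartment $j$, and a chosen apartment $j^*$. Write $u_{ij}(P)=V_i(A_j(i))-P(A_j(i))$.

\begin{definition}
A solution satisfies \textbf{negotiated envy-freeness} if $u_{ij^*}(P)\ge u_{ij}(P)$ for all $i,j$, and there are prices $Q$, envy-free and summing to the rent within each apartment, with $\sum_ju_{ij}(P)=\sum_ju_{ij}(Q)$ for all $i$. It satisfies \textbf{strong negotiated envy-freeness} if $Q$ can be chosen so that, in addition,
\[
u_{ij^*}(P)\le u_{ij^*}(Q)+\frac1{|E_i|+1}\sum_{j\in E_i}\big(u_{ij}(Q)-u_{ij^*}(Q)\big)\quad\text{for all }i,
\]
where $E_i=\{j:u_{ij}(Q)>u_{ij^*}(Q)\}$.
\end{definition}

A mechanism satisfies one of these notions \emph{up to a common transfer} if, for each $V$, there are such a solution and a number $c$ with $f(V)=(j^*,A_{j^*})$ and $p_i(V)=P(A_{j^*}(i))+c$ for all $i$. For $m=1$ this is exactly envy-freeness without budget balance.

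\begin{thm}\label{thm:nef}
For all $n$ and $m$, there is a strategyproof, welfare-maximizing, polynomial-time mechanism that satisfies negotiated envy-freeness up to a common transfer.
\end{thm}

The mechanism belongs to the family of \citet{Gro73}. In each apartment $j$, compute an assignment $A_j$ of maximum total value $T_j$. Also compute the maximum total value $T_j^{-i}$ of the players other than $i$ when $i$ is absent. Choose $j^*$ to maximize $S_j=T_j-R_j$, and charge
\begin{equation}\label{eq:pay}
p_i=V_i(A_{j^*}(i))-S_{j^*}+\frac1m\sum_{j=1}^m\Big(T_j^{-i}-\frac{n-1}{n}R_j\Big).
\end{equation}
Appendix~\ref{app:fair} verifies its properties, and also proves that the strong notion is out of reach.

\begin{thm}\label{thm:strong}
If $n\ge3$ and $m\ge2$, no strategyproof mechanism satisfies strong negotiated envy-freeness up to a common transfer.
\end{thm}

\section{Discussion}

\subsection{Limitations}

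The main model of \citet{PSZ24} requires values to be non-negative and to sum to the total rent, which makes the domain bounded. Theorem~\ref{thm:nef} holds on that domain, as does Theorem~\ref{thm:strong} when rents are positive. Our other results use unbounded values, and we do not claim them there. Roberts' theorem itself fails on bounded domains; see \citet{MS12}.

The common transfer in Theorem~\ref{thm:nef} may be a large subsidy. By Theorem~\ref{thm:budget}, it cannot be bounded independently of the values when $m\ge2$. Also, Theorem~\ref{thm:three} does not describe how players of weight zero share the remaining rooms, and we do not characterize non-decisive mechanisms that can choose at most two apartments.

\subsection{Extensions}

Theorem~\ref{thm:general}(i) covers richer housing problems without change. Rooms may be shared, players may care about their neighbors, and each apartment may come with furniture over which values are additive or submodular. The main open direction is randomization. Our results apply to each mechanism in a lottery over strategyproof mechanisms, but not to mechanisms that are only truthful in expectation.

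\appendix

\section{The Prize Lemma}\label{app:prize}

We first isolate the core of case (ii). Each player reports a pair $(a_i,b_i)\in\R^2$, and a rule $g(a,b)\in\{0,1,\dots,n\}$ is applied. Player $i$ is \emph{out} if $g=0$, \emph{wins} if $g=i$, and \emph{loses} otherwise. A scalar added to a vector is added to every coordinate.

\begin{lemma}\label{lem:prize}
Suppose that for each $i$ there are real-valued functions $\alpha_i,\beta_i$ of the other players' reports such that her position always maximizes her payoff, which is $0$ for being out, $b_i-\beta_i$ for winning, and $a_i-\alpha_i$ for losing. Then there are $w\in\R^n_{>0}$ and $c\in\R$ such that $g(t,t)\ne0$ if $w\cdot t>c$, and $g(t,t)=0$ if $w\cdot t<c$.
\end{lemma}

\begin{proof}
\textbf{Step 1: monotonicity and ties.}
If a player $\ell\ne i$ strictly raises $a_\ell$ and changes $b_\ell$ arbitrarily, then $\beta_i$ does not rise. Otherwise, choose $b_i$ strictly between the two values of $\beta_i$, and $a_i$ below both values of $\alpha_i$. Before the change $i$ wins, so $\ell$ loses and $a_\ell\ge\alpha_\ell$. After the change everyone is out, although $\ell$ now has a positive payoff for losing. This is a contradiction.

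Similarly, if $\ell$ strictly raises both $a_\ell$ and $b_\ell$, then $\alpha_i$ does not rise. Otherwise, choose $a_i$ between its two values and $b_i$ very low. The change would then move $\ell$ from winning or losing to being out.

It follows that $\alpha_i(a+\epsilon,b+\epsilon)$ and $\beta_i(a+\epsilon,b+\epsilon)$ have finite limits $\bar\alpha_i$ and $\bar\beta_i$ as $\epsilon\downarrow0$, and that
\[
\bar\beta_i=\sup\{\beta_i(a',b'):a'_\ell>a_\ell\text{ for all }\ell\ne i,\ b'\in\R^n\}.
\]
Thus $\bar\beta_i=\bar\beta_i(a)$ depends only on $a_{-i}$, is non-increasing, and is continuous along decreasing sequences. Also,
\begin{equation}\label{eq:sandwich}
\bar\beta_i(a)\le\beta_i(a,b)\le\bar\beta_i(a-\epsilon)\quad\text{for all }\epsilon>0.
\end{equation}
Let $\bar g(a,b)$ be a value that $g(a+\epsilon,b+\epsilon)$ takes for arbitrarily small $\epsilon>0$. Taking limits shows that $\bar g,\bar\alpha,\bar\beta$ satisfy the hypothesis of the lemma. In Steps 2 to 4, positions refer to $\bar g$.

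\textbf{Step 2: two facts about the winner.}
Fix $a$ and put $z_i=b_i-\bar\beta_i(a)$. By choosing $b$ we can make $z$ any vector. If some $z_i$ is positive there is a winner, and a winner $i$ has $z_i\ge0$. For $\ell\ne i$ and $\tau\ge0$, with $e_i$ the $i$th unit vector, define
\[
\psi_{\ell i}(\tau)=\psi_{\ell i}(\tau;a)=\bar\beta_\ell(a-\tau e_i)-\bar\beta_\ell(a).
\]
This function of $\tau$ is non-negative, non-decreasing and left-continuous.

\emph{Fact A. If $i$ wins, then $z_\ell\le\psi_{\ell i}(\tau)$ for all $\ell\ne i$ and $\tau>z_i$.}
Lower both $a_i$ and $b_i$ by $\tau$. Since $z_i$ was her best payoff, $i$ is now out. So is $\ell$, whose payoff for winning is now $z_\ell-\psi_{\ell i}(\tau)$.

\emph{Fact B. If $i$ wins, $z_\ell>0$, and $z_k<0$ for all $k\notin\{i,\ell\}$, then $\psi_{i\ell}(z_\ell)\le z_i$.}
Player $\ell$ loses, with payoff at least $z_\ell$. Lower $a_\ell$ by $\tau\in(0,z_\ell)$, and lower $b_\ell$ below $\bar\beta_\ell(a)$. Her payoff for losing stays positive, so there is still a winner. Every player except $i$ has a negative payoff for winning. Hence $i$ wins, and $z_i-\psi_{i\ell}(\tau)\ge0$. Now let $\tau\uparrow z_\ell$.

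\textbf{Step 3: prices are affine.}
We claim that, for $x>0$,
\begin{equation}\label{eq:inverse}
\psi_{\ell i}(x)=\sup\{y\ge0:\psi_{i\ell}(y)<x\}.
\end{equation}
In both directions we take $z_i,z_\ell>0$ and all other $z_k<0$, so that $i$ or $\ell$ wins.

Suppose that $0<y<\psi_{\ell i}(x)$. By left-continuity, $y<\psi_{\ell i}(x')$ for some $x'\in(0,x)$. Set $(z_i,z_\ell)=(x',y)$. By Fact B, $\ell$ cannot win. So $i$ wins, and Fact B gives $\psi_{i\ell}(y)\le x'<x$. This proves ``$\le$''.

Suppose that $y>0$ and $\psi_{i\ell}(y)<x$. Take $z_i\in(\psi_{i\ell}(y),x)$ and any $z_\ell\in(0,y)$. By Fact A with $\tau=y$, $\ell$ cannot win. So $i$ wins, and Fact A gives $z_\ell\le\psi_{\ell i}(x)$. This proves ``$\ge$''.

The right side of \eqref{eq:inverse} involves only $\bar\beta_i$, which does not depend on $a_i$. Hence $\psi_{\ell i}(\cdot\,;a)$ does not depend on $a_i$, and
\[
\psi_{\ell i}(x+x';a)=\psi_{\ell i}(x;a)+\psi_{\ell i}(x';a-xe_i)=\psi_{\ell i}(x;a)+\psi_{\ell i}(x';a).
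\]
A monotone additive function is linear, so $\psi_{\ell i}(x)=\lambda_{\ell i}x$. As the left side of \eqref{eq:inverse} is finite, $\lambda_{i\ell}>0$ and $\lambda_{\ell i}=1/\lambda_{i\ell}$.

Thus $\bar\beta_\ell$ is affine in each coordinate separately, which makes it a multi-affine polynomial. Its partial derivatives $-\lambda_{\ell i}$ are multi-affine and never vanish, so they are constant.

\textbf{Step 4: common weights.}
Suppose that $\lambda_{ik}\lambda_{k\ell}\lambda_{\ell i}<1$ for distinct $i,k,\ell$. Then there are positive $z_i,z_k,z_\ell$ with
\[
z_i>\lambda_{ik}z_k,\qquad z_k>\lambda_{k\ell}z_\ell,\qquad z_\ell>\lambda_{\ell i}z_i.
\]
Make all other coordinates of $z$ negative. One of the three players must win, but Fact A rules out each of them. So every such product is at least $1$, and reversing the cycle shows that it equals $1$.

Put $w_1=1$ and $w_i=\lambda_{1i}$ for $i\neq1$. Then $\lambda_{\ell i}=w_i/w_\ell$, so $w_\ell\bar\beta_\ell(a)=c_\ell-\sum_{i\ne\ell}w_ia_i$ for constants $c_\ell$. By \eqref{eq:sandwich}, $\beta_\ell=\bar\beta_\ell$. At $a=b=t$, player $\ell$'s payoff for winning under the original rule is therefore $(w\cdot t-c_\ell)/w_\ell$. The lemma follows with $c=\min_\ell c_\ell$.
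\end{proof}

\section{Proofs of the Characterization Results}\label{app:general}

We use the following form of Roberts' theorem.

\begin{thm}[\citealp{Rob79}]\label{thm:roberts}
Let $J$ be a finite set with $|J|\ge3$, and let player $i$ have an arbitrary value $t_{ij}\in\R$ for each $j\in J$. If a strategyproof mechanism has range $J$, then there are $w\in\R^n_{\ge0}\setminus\{0\}$ and $C\in\R^J$ such that its choice always maximizes $C_j+\sum_iw_it_{ij}$.
\end{thm}

Fix a strategyproof mechanism for a multi-site problem. Let $s(V)$ be the chosen site, and let $J$ be the set of sites that it can choose. Write $V^j=(V_{ij})_i$. For $t\in\R^{n\times J}$, let $V\oplus t$ be obtained by adding $t_{ij}$ to all of player $i$'s values in site $j$.

We use the standard description by menus. Given $V_{-i}$, all reports of player $i$ that lead to outcome $x$ carry the same payment $\pi_i(x;V_{-i})$. Set this price to $+\infty$ if there is no such report, and define
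\[
\mu_{ij}(V)=\max_{x\in X_j}\big(V_i(x)-\pi_i(x;V_{-i})\big).
\]
By strategyproofness, $s(V)$ maximizes $\mu_{ij}(V)$ over $j$, and the maximum is $U_i(V)$. Note that $\mu_{ij}$ depends on $V_i$ only through $V_{ij}$.

\subsection{The Choice of Site}

The first lemma is Roberts' positive association of differences, applied to sites.

\begin{lemma}\label{lem:pad}
Let $s(V)=j$. Suppose that, for each $i$, either $V_i'=V_i$, or $V_i'-V_i$ is strictly larger at every outcome in $X_j$ than at every outcome outside $X_j$. Then $s(V')=j$.
\end{lemma}

\begin{proof}
Change one report at a time. After player $i$'s change, $j$ is the unique maximizer of $\mu_{ij}$.
\end{proof}

For the rest of this appendix, assume (i) or (ii) of Theorem~\ref{thm:general}.

\begin{lemma}\label{lem:site}
There are $w\in\R^n_{\ge0}$ with $\sum_iw_i=1$ and real numbers $C_j(V)$ such that, for all $V$ and $t$,
\begin{equation}\label{eq:site}
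s(V\oplus t)\in\argmax_{j\in J}\Big(C_j(V)+\sum_iw_it_{ij}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We first fix $V$ and find weights $w(V)$.

In case (i), the rule $t\mapsto s(V\oplus t)$ is strategyproof for the values $t$, with payments $p_i(V\oplus t)-V_i(f(V\oplus t))$. By Lemma~\ref{lem:pad}, it chooses $j\in J$ when all players add a large enough constant to site $j$. So its range is $J$, and Theorem~\ref{thm:roberts} applies.

In case (ii), let player $i$ add $b_i$ to the outcomes in which she wins and $a_i$ to the other outcomes in $X_1$. Let $g(a,b)$ be the winner, or $0$ if site $2$ is chosen. Given the other reports, consider the maximum of $V_i(x)-\pi_i(x)$ over the outcomes in which she wins, loses, or is out. These three numbers are finite by (ii). Subtracting the first and the second from the third defines $\beta_i$ and $\alpha_i$, so Lemma~\ref{lem:prize} gives $w$ and $c$. Let $t^1,t^2$ be the columns of $t$. If $w\cdot(t^1-t^2)>c$, then site $1$ is chosen at $V\oplus(t^1-t^2-\epsilon,0)$ for small $\epsilon>0$, and hence at $V\oplus t$ by Lemma~\ref{lem:pad}. In the same way, the opposite inequality gives site $2$. This is \eqref{eq:site}.

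Scale each $w(V)$ to have sum $1$. If $w(V)\ne w(V')$, there is $z\in\R^n$ with $w(V)\cdot z>0>w(V')\cdot z$. Fix $j\in J$. For large $N$, adding $Nz$ to site $j$ in $V$ makes $j$ the chosen site. By Lemma~\ref{lem:pad}, so does adding $Nz+K$ to site $j$ in $V'$, where $K=2\|V-V'\|_\infty+1$. As $N\to\infty$, this contradicts \eqref{eq:site} for $V'$.
\end{proof}

For distinct $j,k\in J$, let $\Psi_{jk}=C_j-C_k$.

\begin{lemma}\label{lem:psi}
If $w_i>0$, then $\mu_{ij}$ and $\mu_{ik}$ are finite and $\Psi_{jk}=w_i(\mu_{ij}-\mu_{ik})$. If $w_i=0$, then $\Psi_{jk}$ does not depend on $V_i$. Consequently, $\Psi_{jk}$ is Lipschitz and depends only on $(V^j,V^k)$.
\end{lemma}

\begin{proof}
Let $w_i>0$, and shift only player $i$'s values. Add $\tau>-\Psi_{jk}(V)/w_i$ to site $j$, nothing to site $k$, and very negative numbers to the other sites in $J$. By \eqref{eq:site}, $j$ is chosen. Her prices have not changed, so $\mu_{ij}(V)$ is finite and $\mu_{ij}(V)+\tau\ge\mu_{ik}(V)$. Hence $w_i(\mu_{ij}-\mu_{ik})\ge\Psi_{jk}$. Exchanging $j$ and $k$ gives equality.

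Let $w_i=0$, and suppose that $\Psi_{jk}(V)>\Psi_{jk}(V')$ for profiles that differ only in player $i$'s report. Choose $t$ so that the unique maximizer in \eqref{eq:site} is $j$ for $V$ and $k$ for $V'$. By Lemma~\ref{lem:pad}, site $j$ is chosen at $V'\oplus t$ once $t_{ij}$ is raised enough. But $t_{ij}$ does not affect the right side of \eqref{eq:site}, a contradiction.

The last sentence follows by changing one report at a time.
\end{proof}

\subsection{Convexity and Separability}

The next lemma is where finiteness of the outcome sets matters. Its proof perturbs a touching quadratic, a device from the theory of viscosity solutions.

\begin{lemma}\label{lem:convex}
Let $F$ be continuous on a finite product $D$ of finite-dimensional convex sets, and let $G$ be a finite set of vectors. Suppose that each $z\in D$ has a vector $g(z)\in G$ such that $F(z')\ge F(z)+g(z)\cdot(z'-z)$ whenever $z'\in D$ differs from $z$ in only one factor. Then
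\[
F(z)=\max_{g\in G}(c_g+g\cdot z),\qquad\text{where }c_g=\inf_{z'\in D}\big(F(z')-g\cdot z'\big)\in\R\cup\{-\infty\}.
\]
\end{lemma}

\begin{proof}
Passing to affine hulls, assume that $D$ has non-empty interior. If $q$ is differentiable and $F-q$ has a local maximum at an interior point $z$, then
\begin{equation}\label{eq:touch}
\nabla q(z)=g(z).
\end{equation}
Indeed, within each factor, $q(z')-g(z)\cdot z'$ has a local minimum at $z'=z$.

Suppose that $F$ is not convex. By continuity, it exceeds its chord on some segment in the interior. Choose affine coordinates $(\theta,y)$ in which this segment is $[-1,1]\times\{0\}$. Let $L(\theta)$ be the chord, and let $3\epsilon>0$ be the maximum of $F-L$ on the segment. Choose $\rho>0$ so that the cylinder $Z=[-1,1]\times\{|y|\le\rho\}$ lies in the interior of $D$, and $F-L<\epsilon$ on its two ends.

Let $q_0=L-\epsilon\theta^2+K|y|^2$. For large $K>0$, we have $F-q_0<2\epsilon$ on the boundary of $Z$. So the maximum of $F-q_0$ over $Z$, which is at least $3\epsilon$, is attained at an interior point $z_0=(\theta_0,y_0)$. Put
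\[
q=q_0+\tfrac\epsilon2\big((\theta-\theta_0)^2+|y-y_0|^2\big).
\]
Then $z_0$ is the unique maximizer of $F-q$ over $Z$. The Hessian $H$ of $q$ is invertible and has a negative eigenvalue, and both properties also hold in the original coordinates.

Let $z_v$ maximize $F(z)-q(z)-v\cdot z$ over $Z$. As $v\to0$, we have $z_v\to z_0$. By \eqref{eq:touch}, for small $v$ the vector $\nabla q(z_v)+v$ lies in $G$, and it tends to $\nabla q(z_0)\in G$. Since $G$ is finite, the two are equal for small $v$. That is, $z_v-z_0=-H^{-1}v$. Comparing the two maximization problems gives $v\cdot(z_v-z_0)\le0$. So $v\cdot H^{-1}v\ge0$ for all small $v$, contradicting the negative eigenvalue.

Thus $F$ is convex, and is differentiable on a dense set of interior points. At such a point $z$ its gradient is $g(z)$, so $F(z)=c_{g(z)}+g(z)\cdot z$. The formula follows by continuity.
\end{proof}

\begin{lemma}\label{lem:sep}
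There are functions $\Phi_j(V^j)$ for $j\in J$, each a maximum of finitely many affine functions and independent of the players of weight zero, such that $\Psi_{jk}=\Phi_j-\Phi_k$.
\end{lemma}

\begin{proof}
Write $y=V^j$ and $z=V^k$. For each $i$ with $w_i>0$, let $x_i$ attain the maximum in $\mu_{ij}(V)$. By Lemma~\ref{lem:psi}, changing only $V_{ij}$ to $V'_{ij}$ changes $\Psi_{jk}$ by at least $w_i(V'_{ij}(x_i)-V_{ij}(x_i))$. So Lemma~\ref{lem:convex} applies to $\Psi_{jk}(\cdot,z)$, with a set $G$ that does not depend on $z$:
\[
\Psi_{jk}(y,z)=\max_{g\in G}\big(c_g(z)+g\cdot y\big).
\]
Each $c_g$ is an infimum of uniformly Lipschitz functions. It is therefore Lipschitz or identically $-\infty$, and we discard the latter ones. Since $\Psi_{jk}=-\Psi_{kj}$, the function $\Psi_{jk}$ is concave in $z$.

Move $z$ along a segment $z(\theta)$, and take an interior $\theta$ at which all $c_g(z(\theta))$ are differentiable. Almost every $\theta$ qualifies. If $g$ attains the maximum at $y$, then the concave function $\Psi_{jk}(y,z(\cdot))$ is touched from below at $\theta$ by $c_g(z(\cdot))+g\cdot y$. So it is differentiable there, with the same derivative. As a function of $y$, this derivative is constant on each of finitely many closed sets that cover the connected set $\prod_iD_{ij}$. Hence it does not depend on $y$. Integrating shows that $\Psi_{jk}(y,z)-\Psi_{jk}(y,z')$ does not depend on $y$.

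Now fix $k\in J$ and a value $\bar z$ of $V^k$. For $j\ne k$, put $\Phi_j(V^j)=\Psi_{jk}(V^j,\bar z)$. We have shown that $\Phi_j-\Psi_{jk}$ depends only on $V^k$. It is the same for all $j\ne k$, because $\Psi_{jk}-\Psi_{j'k}=\Psi_{jj'}$ does not depend on $V^k$. Call it $\Phi_k$. Up to a constant it equals $\Psi_{kj}(\cdot,y)$ for any fixed $y$, so it too has the required form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $\Phi=\max_{j\in J}\Phi_j$, and let $w_i>0$. By Lemmas~\ref{lem:psi} and~\ref{lem:sep}, the quantity $\Phi_j/w_i-\mu_{ij}$ is the same for all $j\in J$. For each $j$, it depends on $V_i$ only through $V_{ij}$. As $|J|\ge2$, it does not depend on $V_i$ at all. Call it $h_i(V_{-i})$. Maximizing over $j$ gives
\[
U_i(V)=\Phi(V)/w_i-h_i(V_{-i}).
\]

It remains to identify $\Phi$ with a maximum score. Put $L_x(V)=\sum_iw_iV_i(x)$ and $\kappa(x)=\inf_V(\Phi(V)-L_x(V))$, so that $W\le\Phi$. Let $x=f(V)$. Strategyproofness gives
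\begin{equation}\label{eq:ic}
U_i(V_i',V_{-i})\ge U_i(V)+V_i'(x)-V_i(x).
\end{equation}
So no single player can lower $\Phi-L_x$ by changing her report. This includes the players of weight zero, on whom neither term depends.

Now let $V$ be a relative interior point near which $\Phi$ is affine. Such points form a relatively open dense set. Then $\Phi-L_x$ is constant near $V$, and by convexity $V$ is a global minimizer. Hence $x$ has score $\Phi(V)$, which is the maximum. By continuity, $W=\Phi$ everywhere.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:two} and~\ref{thm:three}}

\begin{proof}
Theorem~\ref{thm:general}(i) applies to the mechanisms of Theorem~\ref{thm:three}, and to decisive strategyproof mechanisms when $m\ge3$. In the other cases of Theorem~\ref{thm:two}, part (ii) applies with room $r_{11}$ as the prize. This gives condition 2 of Definition~\ref{def:vcg}.

For condition 1, let $w_i>0$, and raise by $1$ player $i$'s value for the room $r$ that she receives at $V$. By \eqref{eq:ic}, $W$ rises by at least $w_i$. An outcome of maximum score at the new profile must therefore give her $r$, and it also has maximum score at $V$. This proves Theorem~\ref{thm:three}.

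Suppose that the mechanism is decisive. At some profile, all outcomes of maximum score lie in one site. A player of weight zero could not change the site there, so all weights are positive. The condition on $\kappa$ then follows from condition 1.

Conversely, take a weighted VCG mechanism as in Theorem~\ref{thm:two}. Suppose that player $i$ misreports, and let $x$ be the outcome that condition 1 provides for her at the reported profile. By condition 2, her true utility is the true score of $x$ divided by $w_i$, minus $h_i(V_{-i})$. This is at most $U_i(V)$. Finally, if she reports a large enough value for a room, every outcome of maximum score gives it to her.
\end{proof}

\section{Proofs of the Consequences}\label{app:cons}

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
By Theorems~\ref{thm:two} and~\ref{thm:three}, it suffices to rule out a weighted VCG mechanism with positive weights that can choose two apartments. We use the alternating-sum argument of \citet{Wal80}.

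Let $j$ be an apartment that can be chosen. Let $K$ and $K'$ be the maxima of $\kappa$ inside and outside $j$, both of which are finite. Let player $i$ value all rooms of $j$ at $t_i\in\{N/w_i,\,-nN/w_i\}$ and all other rooms at $0$, where $N>|K-K'|$. If every $t_i$ is high, then $j$ is chosen and $W=K+nN$. At the other $2^n-1$ profiles, $w\cdot t\le-N$, so $j$ is not chosen and $W=K'$. With $\sigma=\sum_i1/w_i$,
\[
\sum_ip_i(V)=\sum_iV_i(f(V))-\sigma W(V)+\sum_ih_i(V_{-i}).
\]
Sum this over the $2^n$ profiles, with a sign given by the parity of the number of low reports. The terms $h_i$ cancel, and the result is $-\sigma\big((n-1)N+K-K'\big)$. This is unbounded in $N$, whereas total payments are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:income}}

\begin{proof}
Suppose that such a mechanism exists. Each player faces a finite price for each room, determined by the other reports. She can obtain any room with a quasi-linear report, meaning one with all slopes $1$. So Theorem~\ref{thm:two} applies to the restriction to quasi-linear profiles.

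Fix quasi-linear reports for players $3,\dots,n$, and let $y$ be a quasi-linear report of player $2$. By Definition~\ref{def:vcg}, player $1$'s price for room $r$ is
\begin{equation}\label{eq:price}
\pi_r(y)=h_1(y)-\frac1{w_1}\max_{x:\,x(1)=r}\Big(\kappa(x)+\sum_{\ell\ne1}w_\ell V_\ell(x)\Big).
\end{equation}
Take any room $r$ in apartment $1$ and any room $r'$ in apartment $2$. We claim that $\pi_r$ and $\pi_{r'}$ each agree at $y$ and $y'$ whenever $y'-y$ is constant on the rooms of these two apartments other than $r$ and $r'$.

Let $\epsilon>0$, and let $y^\epsilon$ be $y$ with $\epsilon$ added to apartment $1$. For $(a,a')\in\{(1,2),(2,1)\}$, put $\delta=a\pi_r-a'\pi_{r'}$. Suppose that $\delta(y^\epsilon)>\delta(y')$. Give player $1$ the slopes $a$ and $a'$ in the two apartments, a difference $V_1(r)-V_1(r')$ strictly between these two numbers, and very low values for the other rooms. She receives $r$ against $y'$ and $r'$ against $y^\epsilon$. So player $2$ moves from a room of apartment $1$ other than $r$ to a room of apartment $2$ other than $r'$, although the former has gained $\epsilon$ relative to the latter. This violates strategyproofness. Hence $\delta(y^\epsilon)\le\delta(y')$.

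The two functions $\delta$ sum to $3(\pi_r-\pi_{r'})$, which by \eqref{eq:price} falls by exactly $3w_2\epsilon/w_1$ from $y'$ to $y^\epsilon$. So each satisfies $0\le\delta(y')-\delta(y^\epsilon)\le3w_2\epsilon/w_1$. This also holds for $y'=y$. Letting $\epsilon\to0$ gives $\delta(y')=\delta(y)$ for both functions, which proves the claim.

Since $r$ and $r'$ were arbitrary, the prices in either apartment do not depend on any coordinate of $y$ in the other. Let $y^+$ be $y$ with $1$ added to apartment $1$, and let $y^-$ be $y$ with $1$ subtracted from apartment $2$. The claim also applies to the pair $y^+,y^-$. Therefore $\pi_r(y^+)=\pi_r(y^-)=\pi_r(y)$ and $\pi_{r'}(y^+)=\pi_{r'}(y)$. But by \eqref{eq:price}, $\pi_r-\pi_{r'}$ falls by $w_2/w_1>0$ from $y$ to $y^+$, a contradiction.
\end{proof}

\section{Proofs of the Fairness Results}\label{app:fair}

\subsection{Proof of Theorem~\ref{thm:envy}}

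\begin{proof}
Recall that $T_j$ is the maximum total value of an assignment in apartment $j$. Summing the envy bounds along an optimal assignment shows that, whenever $j$ is chosen, the chosen assignment has total value at least $T_j-nB$.

\textbf{Step 1.} We claim that if $j$ is chosen, and one player $i$ changes only her values in $j$ so that $T_j$ rises by more than $nB$, then $j$ is still chosen.

For a room $r$ of $j$, let $\pi(r)$ be her price, and let $G(r)$ be the maximum total value of the others in the remaining rooms. She can force $j$ by valuing all its rooms highly enough. If she also values $r$ far above the rest, near-optimality gives her $r$. So $\pi(r)$ is finite.

Now let her report $\pi$ plus a large constant on apartment $j$, with an extra $\epsilon>0$ on $r$. She receives $r$, so $\pi(r)+\epsilon+G(r)\ge\pi(r')+G(r')-nB$ for all rooms $r'$ of $j$. Thus $\pi+G$ varies by at most $nB$. Since $T_j=\max_r(V_i(r)+G(r))$ and $\mu_{ij}=\max_r(V_i(r)-\pi(r))$, the difference $T_j-\mu_{ij}$ stays in an interval of length $nB$ as $V_i$ varies. So the change strictly raises $\mu_{ij}$, which proves the claim.

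\textbf{Step 2.} Suppose that two apartments $j$ and $k$ can be chosen. By Lemma~\ref{lem:pad}, there is $K>0$ such that $k$ is chosen when everyone values its rooms at $K$ and all other rooms at $0$. For $t\in\R^n$, modify this profile by letting player $i$ value every room of $j$ at $t_i$. Let $Y$ be the set of $t$ at which $j$ is chosen. Then $0\notin Y$, and by Lemma~\ref{lem:pad}, $Y$ is non-empty and upward closed.

Fix a room $r$ of $j$. We can move an amount $\delta\ge0$ from $t_\ell$ to $t_i$ by four changes within apartment $j$:
\begin{enumerate}
\item $\ell$ lowers all rooms except $r$ by $\delta$;
\item $i$ raises $r$ by $\delta$;
\item $\ell$ lowers $r$ by $\delta$;
\item $i$ raises all rooms except $r$ by $\delta$.
\end{enumerate}
None of them changes $T_j$. If the mover also adds $nB+1$ to all rooms of $j$ each time, Step 1 shows that $j$ remains chosen. Any two vectors with the same sum are linked by fewer than $n$ such transfers, which add at most $2n(nB+1)$ to each coordinate. As $Y$ is upward closed,
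\[
t\in Y\ \text{ and }\ \sum_it_i'\ge\sum_it_i+2n^2(nB+1)\quad\Longrightarrow\quad t'\in Y.
\]
Since $Y\ne\emptyset$ and $0\notin Y$, there is a constant $c>0$ such that $\sum_it_i\ge c$ implies $t\in Y$, and $\sum_it_i\le-c$ implies $t\notin Y$.

\textbf{Step 3.} Let $N\ge c$. Consider the four profiles with $t_1\in\{N,-2N\}$, $t_2\in\{0,-2N\}$ and all other $t_i=0$. Only $(N,0)$ lies in $Y$. Below, $O(1)$ denotes a term bounded independently of $N$.

At each profile, every player values all rooms of an apartment equally, so any two payments differ by at most $B$. If player $i$ changes $t_i$ and $j$ is chosen neither before nor after, her payment changes by at most $K$. So there is a number $p^0$ such that all payments at the three profiles outside $Y$ are $p^0+O(1)$.

Given $t_{-i}$, player $i$ pays the same amount at every $t_i$ that leads to $j$. Given $t_2=0$, player $1$ obtains $j$ with $t_1=c$ and avoids it with $t_1=-c$. Strategyproofness at these two reports gives $p_1(N,0)=p^0+O(1)$. Given $t_1=N$, player $2$ obtains $j$ with $t_2=-N+c$ and avoids it with $t_2=-N-c$. This gives $p_2(N,0)=p^0-N+O(1)$. For large $N$, these two payments differ by more than $B$, a contradiction.
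\end{proof}

\subsection{Proof of Theorem~\ref{thm:nef}}

\begin{proof}
Under \eqref{eq:pay}, the true utility of player $i$ is the welfare of the chosen outcome, net of rent and measured with her true values and the others' reports, minus a term that she cannot affect. So the mechanism is strategyproof. It computes $m(n+1)$ maximum-weight matchings.

\citet{Leo83} showed that, in an optimal assignment, the prices that leave each player $i$ with utility $T_j-T_j^{-i}$ are envy-free. The signs of the values do not matter here, since adding a constant to a player's values leaves these prices unchanged. Shift all prices in apartment $j$ equally so that they sum to $R_j$, and call the result $Q$. Then $u_{ij}(Q)=-T_j^{-i}+c_j$ for some $c_j$, and $\sum_iu_{ij}(Q)=S_j$.

Following the existence proof of \citet{PSZ24}, let $\bar S=\frac1m\sum_jS_j$ and define $P$ by
\[
u_{ij}(P)=\frac1m\sum_ku_{ik}(Q)+\frac{S_j-\bar S}{n}.
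\]
Summing over $i$ gives $S_j$, so $P$ pays the rent in each apartment. Summing over $j$ gives $\sum_ju_{ij}(Q)$. Each $u_{ij}(P)$ is largest at $j=j^*$. Hence $(A,P,j^*)$ satisfies negotiated envy-freeness. Finally, $u_{ij^*}(P)$ and $U_i(V)$ both equal $-\frac1m\sum_jT_j^{-i}$ plus a term that is the same for all players. So the payments differ from $P$ by a common transfer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

\begin{proof}
Let $\theta=1-1/m$. For $d\in\R^n$ with $\sum_id_i>0$, let player $i$ value each room of apartment $1$ at $R_1/n+\theta d_i$, and each room of apartment $j\ne1$ at $R_j/n-d_i/m$. These values sum to the total rent. They are non-negative if rents are positive and $d$ is small.

Apartment $1$ has strictly the highest welfare, so it is the only one that all players can prefer, and it must be chosen. The prices $Q$ must split each rent equally, so $\sum_ju_{ij}(Q)=0$. Put
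\[
y_i=p_i-\frac1n\sum_\ell p_\ell=P(A_1(i))-\frac{R_1}n.
\]
Since $u_{i1}(P)$ is at least its average over apartments, which is $0$, we have $y_i\le\theta d_i$. The strong condition gives $y_i\ge\theta\min\{d_i,0\}$. Hence $y_i=\theta d_i$ whenever $d_i\le0$. Since $\sum_iy_i=0$, we also have $y=0$ whenever $d\ge0$.

Fix $\epsilon>0$ and $\ell\ne1$. Consider the four profiles with $d_1\in\{0,-\epsilon\}$, $d_\ell\in\{0,2\epsilon\}$ and all other coordinates equal to $2\epsilon$. Since $n\ge3$, apartment $1$ is chosen at all four. By strategyproofness, $p_1$ does not vary with $d_1$, and $p_\ell$ does not vary with $d_\ell$. So the alternating sum of $y_1-y_\ell=p_1-p_\ell$ over the four profiles is zero.

This difference is $0$ at both profiles with $d_1=0$. It is $-\theta\epsilon$ at $(-\epsilon,0)$, and $-\theta\epsilon-y_\ell$ at $(-\epsilon,2\epsilon)$. Thus $y_\ell=0$ at $d=(-\epsilon,2\epsilon,\dots,2\epsilon)$. This holds for every $\ell\ne1$, while $y_1=-\theta\epsilon$, contradicting $\sum_iy_i=0$.
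\end{proof}

\end{document}
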